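# DETERMINISTIC TRUTHFUL MECHANISMS FOR BUDGETED SPANNING TREES AND MATROID BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the budgeted minimum spanning tree problem each edge has a cost and a length, and one looks for a cheapest spanning tree of length at most $L$. We consider the setting where each edge belongs to a selfish agent, who can misreport its cost and overstate its length. Grandoni, Krysta, Leonardi, and Ventre gave a universally truthful Las Vegas PTAS for this problem. They asked whether it can be made deterministic for arbitrary lengths.

We answer this question positively and reduce the running time from $|I|^{O(1/\varepsilon)}$ to $2^{O(\log^3(1/\varepsilon))}|I|^{O(1)}$, where $|I|$ is the input size. Our deterministic truthful mechanism is $(1+\varepsilon)$-approximate, never violates the budget, and accepts arbitrary positive rational costs and lengths. It extends to bases of matroids given by a matrix over the rationals or a finite field. For general matroids given by an independence oracle we obtain a deterministic truthful EPTAS.

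**Key words.** algorithmic mechanism design, monotone algorithms, budgeted spanning tree, matroids, Lagrangian relaxation

## 1. Introduction

An instance $I$ of the *budgeted matroid base* problem (BMB) consists of a matroid $M$ on $E=\{1,\dots,m\}$, positive rational costs $c(e)$ and lengths $\ell(e)$, and a budget $L$. The task is

$$\min\ c(B)\qquad\text{s.t.}\qquad B\text{ is a base of }M,\quad \ell(B)\le L .$$

A base within the budget is *feasible*, and $OPT$ denotes the optimal cost. For graphic matroids this is the *budgeted minimum spanning tree* problem (BMST).

We use the game-theoretic model of [2, 8]. The matroid and the budget are public, while $(c(e),\ell(e))$ is known only to agent $e$. The agent may declare any cost, but cannot deliver a length below its true one. A mechanism selects a base and pays the agents. It is *truthful* if declaring the true pair is a dominant strategy. For this it suffices that the selection is *monotone*: a selected agent remains selected after lowering its cost or its length.

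### 1.1. Related Work

Without incentives, Ravi and Goemans [18] gave a PTAS for BMST by Lagrangian relaxation. Hassin and Levin [11] improved it to an EPTAS, with running time $(1/\varepsilon)^{O(1/\varepsilon)}|I|^{O(1)}$. Doron-Arad, Shachnai, and Shmerler [4] recently obtained the same bound for a wider family of matroid problems. In the oracle model BMB has no FPTAS, even a randomized one [3]. If budgets may be violated by a factor $1+\varepsilon$, see [9, 17].

Briest, Krysta, and Vöcking [2] designed a truthful FPTAS for BMST on graphs of bounded treewidth. The closest work to ours is by Grandoni, Krysta, Leonardi, and Ventre [8]. Their Theorem 1.1 gives truthful multi-criteria FPTASs, which violate the budgets. Their Theorem 1.2 gives a universally truthful Las Vegas PTAS for BMST with no violation, and a deterministic one for integral lengths. Both versions guess $1/\varepsilon$ edges and take time $|I|^{O(1/\varepsilon)}$. The deterministic case with arbitrary lengths is left open there.

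### 1.2. Our contributions

Our main result strengthens Theorem 1.2 of [8]. Throughout, $\varepsilon\le 1/2$, and a *represented* matroid is one given by a matrix over $\mathbb Q$ or a finite field. As usual in procurement, payments are finite provided that no agent lies in every feasible solution (see Section 2).

**Theorem 1.1.** *BMST with positive rational costs and lengths has a deterministic truthful mechanism that returns a feasible tree of cost at most $(1+\varepsilon)OPT$ whenever a feasible tree exists. The tree and the payments are computed in time $2^{O(\log^3(1/\varepsilon))}|I|^{O(1)}$. The same holds for BMB on represented matroids.*

The dependence on $\varepsilon$ is quasi-polynomial, whereas it is exponential even in the non-truthful schemes of [4, 11]. We do not obtain an FPTAS, and our constants are large. However, the next theorem shows that incentives are not what stands in the way of an FPTAS.

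**Theorem 1.2.** *Consider BMB with positive rational costs and lengths, and no violation of the budget.*

*(i) For matroids given by an independence oracle, there is a deterministic truthful $(1+\varepsilon)$-approximate mechanism running in time $2^{(1/\varepsilon)^{O(1)}}|I|^{O(1)}$.*

*(ii) Take a minor-closed class of matroids whose minors can be constructed in polynomial time. Suppose it has a deterministic approximation scheme running in time $t(1/\varepsilon)|I|^{O(1)}$, with $t$ non-decreasing. Then it has a deterministic truthful one running in time $t(\varepsilon^{-O(1)})(|I|/\varepsilon)^{O(1)}$.*

**Supported Bases.** The standard route to monotonicity [2] rounds the costs at every scale and optimizes the rounded cost exactly. This requires about $m/\varepsilon$ distinct cost values, which is too many for the bounds above. Fast schemes instead treat cheap elements by Lagrangian relaxation and then patch the solution. An agent who improves its bid may be dropped by the patching.

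We avoid patching. Each cost is split into a capped part $q$ and a rounded excess $p$, both non-decreasing in the cost. We keep the bases that minimize some function $\ell+\lambda q$ subject to a bound on $p$, and return the best feasible one. This rule is monotone by a short argument (Section 3). The main work is to show that it is nearly optimal, since consecutive Lagrangian optima under a bound on $p$ can be far apart (Section 4).

**Small Integer Budgets.** The mechanism needs a minimum-weight base under an integer budget of size $\varepsilon^{-O(1)}$, with weights in binary. Section 5 supplies this subroutine. It combines representative sets [7, 15] with the container method [1, 12]. It also gives the following by-product (Section 6). Compared with Theorem 1.1 of [8], it loses nothing in the objective, but it is not polynomial.

**Theorem 1.3.** *Consider minimizing or maximizing a linear objective over the bases of a represented matroid, under a constant number of upper or lower budgets, with positive rational data. There is a deterministic truthful mechanism whose solution is at least as good as the optimum and violates each budget by a factor at most $1\pm\varepsilon$. It runs in time $2^{O(\log^3(m/\varepsilon))}|I|^{O(1)}$.*

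## 2. Preliminaries and Notation

A selected agent incurs its true cost, or an infinite cost if it declared less than its true length. Its utility is its payment minus that cost. The *critical value* of a selected agent is the supremum of the costs it could declare and still be selected, with all other declarations unchanged.

**Lemma 2.1** ([2, 13]). *A monotone algorithm gives a truthful mechanism when selected agents are paid their critical values and the others are paid nothing.*

The lemma also holds with several lengths and for maximization, with the natural changes of direction. An agent contained in every feasible base has an infinite critical value. One either excludes such instances or caps the payment at a public upper bound on the costs.

Let $r$ be the rank of $M$. We assume $r\ge2$, since otherwise the problem is solved by enumeration with a fixed tie-breaking rule. We write $M|X$ for restriction and $M/X$ for contraction, and use three classical facts (see [19]).

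* **Greedy.** Given a linear order, the elements not spanned by their predecessors form a base. If the order is by non-decreasing weight, this base has minimum weight.
* **Exchange** [10]. For bases $X,Y$ and $Y_1\subseteq Y\setminus X$, there is $X_1\subseteq X\setminus Y$ such that $X-X_1+Y_1$ and $Y-Y_1+X_1$ are both bases.
* **Intersection.** For a partition $(E_i)$ of the ground set and integers $n_i$, the points of the base polytope with $x(E_i)=n_i$ for all $i$ form an integral polytope. One can optimize over it in polynomial time.

Our subroutine solves the following problem, which we call SMALL. Given a matroid, rational weights $w$, non-negative integer *labels* $\pi$, and an integer $K$, find a minimum-weight base with $\pi(B)\le K$, if one exists.

## 3. Supported Bases and Monotone Approximation Schemes

From now on, up to the end of Section 4, $\varepsilon\le2^{-10}$ is a power of two. We prove the ratio $1+16\varepsilon$, which suffices after rescaling $\varepsilon$.

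### 3.1. Algorithm

A *scale* is a number $U=2^j$ with $j\in\mathbb Z$. For each scale put $\tau=\varepsilon^{88}U$, $u=\varepsilon\tau$, and

$$q_U(e)=\min\{c(e),\tau\},\qquad p_U(e)=u\left\lceil \frac{c(e)-q_U(e)}{u}\right\rceil .$$

Both are non-decreasing functions of $c(e)$, and $c\le p_U+q_U\le(1+\varepsilon)c$.

For a multiple $C$ of $u$ in $[0,4U]$, let $\mathcal B(U,C)$ be the set of bases with $p_U(B)\le C$. Let $H(U,C)$ consist of those that minimize $\ell+\lambda q_U$ over $\mathcal B(U,C)$ for some $\lambda\ge0$.

A base $B$ is *supported at $U$* if $p_U(B)\le4U$ and $B\in H(U,p_U(B))$. Every member of $H(U,C)$ is supported at $U$. The *value* of the pair $(U,B)$ is $p_U(B)+q_U(B)$.

The algorithm is shown in Figure 1, where $c_{min}$ and $c_{max}$ are the extreme costs. Step S1 is a symbolic perturbation [5]; a related perturbation of the costs appears in [8, Section 4.3].

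> `supported`$(I,\varepsilon)$
>
> **S1:** Replace each $\ell(e)$ by $\ell(e)+\eta^{e+1}$ and $L$ by $L+\eta$, for $\eta=\eta_0$ from Lemma 3.1.
>
> **S2:** For each scale $U\in[c_{min}/5,\ 2c_{max}/\varepsilon^{88}]$ and each $C$, compute the feasible base $B_{U,C}\in H(U,C)$ of smallest $q_U$, if any.
>
> **S3:** Among the pairs $(U,B_{U,C})$ take one of smallest value, and return its base. Break ties by the lexicographic order of the bases. If there is no pair, report infeasibility.

FIG. 1. *Algorithm* `supported`.

### 3.2. Analysis

At scales below $c_{min}/5$ no base is supported. At all scales with $\tau\ge c_{max}$ we have $p_U=0$ and $q_U=c$. So the range in Step S2 captures every scale. Below, "short" means of bit length polynomial in $|I|$ and $\log(1/\varepsilon)$.

**Lemma 3.1.** *One can compute a short $\eta_0>0$ such that the following hold for all real $\eta\in(0,\eta_0]$. The feasible bases are the original ones, and the families $H(U,C)$ do not depend on $\eta$. No two bases have equal length, and no three have equal $\ell+\lambda q_U$ for any $\lambda$.*

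*Proof.* Membership of $B$ in $H(U,C)$ is the solvability of linear inequalities in the single variable $\lambda$. It is determined by the signs of the differences in $q_U$, the differences in $\ell$, and the expressions

$$(\ell(B')-\ell(B))(q_U(B'')-q_U(B))-(\ell(B'')-\ell(B))(q_U(B')-q_U(B)).\tag{3.1}$$

These expressions and $\ell(B)-L$ are polynomials in $\eta$ of degree at most $m+1$ with short coefficients. Hence their signs are constant on $(0,\eta_0]$ for a short $\eta_0$, computable from the bound on the coefficients. For small $\eta$ feasibility is unchanged, since $\sum_e\eta^{e+1}<\eta$.

The difference in length of two distinct bases is a nonzero polynomial. Three distinct $0/1$ vectors are not collinear. So for distinct bases (3.1) vanishes identically only if all three have the same $q_U$, and then they differ in $\ell+\lambda q_U$. Otherwise (3.1) is nonzero, which also rules out a triple tie. □

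**Lemma 3.2.** *The algorithm returns the base of the best pair $(U,B)$, in the order of Step S3, over all scales $U$ and all feasible $B$ supported at $U$. It runs in time $(|I|/\varepsilon)^{O(1)}$, counting as one step each call to SMALL with short weights and $K\le4\varepsilon^{-89}$.*

*Proof.* Distinct members of $H(U,C)$ have distinct $q_U$, since otherwise they would have equal length. Let $(U,B)$ be the best pair and $C=p_U(B)$. A feasible member of $H(U,C)$ with smaller $q_U$ would have a smaller value. Hence $B=B_{U,C}$.

By Lemma 3.1, each member of $H(U,C)$ is the unique minimizer on an interval of values of $\lambda$ of positive length. The endpoints of these intervals are short rationals. As $\lambda$ grows, the minimizer's length increases and its $q_U$ decreases. Binary search over a short grid that meets the interior of every interval therefore finds $B_{U,C}$. Each probe is an instance of SMALL with $w=\ell+\lambda q_U$, $\pi=p_U/u$, and $K=C/u$. □

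**Lemma 3.3.** *If a feasible base exists, the algorithm returns one of cost at most $(1+16\varepsilon)OPT$.*

This lemma is proved in Section 4.

**Lemma 3.4.** *Algorithm* `supported` *is monotone.*

*Proof.* Let $f$ lower its cost or its length, and use a bar for the new quantities. Choose $\eta$ small enough for both inputs. Fix a scale and $\lambda\ge0$, and put $w=\ell+\lambda q$. Then $p(f)$ drops by some $\alpha\ge0$ and $w(f)$ drops by some $\beta\ge0$.

Suppose $B\ni f$ is supported before the change, with multiplier $\lambda$. If $\bar p(B')\le\bar p(B)$, then $p(B')\le\bar p(B')+\alpha\le p(B)$. Hence

$$\bar w(B')\ge w(B')-\beta\ge w(B)-\beta=\bar w(B).$$

So $B$ stays supported. Its value and its length do not increase.

Suppose $B\not\ni f$ is supported after the change, with multiplier $\lambda$. If $p(B')\le p(B)$, then $\bar p(B')\le\bar p(B)$. Hence $w(B')\ge\bar w(B')\ge\bar w(B)=w(B)$. So $B$ was already supported, with the same value and length.

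Thus, if the old best pair contains $f$, it still beats every eligible pair avoiding $f$. The claim follows from Lemma 3.2. □

**Lemma 3.5.** *The critical values can be computed by running the algorithm polynomially many times, with short declared costs.*

*Proof.* Let $x=c(f)$ vary. The greedy algorithm decides whether some feasible base avoids $f$. If so, Lemma 3.3 shows that $f$ loses for $x>2c(E-f)$. For smaller $x$, since $r\ge2$, the relevant scales lie in a short range that does not depend on $x$.

The functions $p_U(f)$ and $q_U(f)$ are piecewise affine in $x$, with short breakpoints. On each piece, the outcome is determined by comparisons of values and by the signs of the coefficients of the polynomials in Lemma 3.1. All these quantities are affine in $x$ with short coefficients. So the critical value is a short rational. Binary search followed by continued-fraction rounding finds it. □

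## 4. Lagrangian Chains and the Approximation Guarantee

In this section we prove Lemma 3.3. Take the scale with $U/2<OPT\le U$, normalize $U=1$, and drop it from the notation. By Lemma 3.1 we may take $\eta$ transcendental. Then the lengths are linearly independent over $\mathbb Q$, while $p$ and $q$ are rational. Put

$$\sigma=\varepsilon^{71},\qquad \theta=\varepsilon^{16},\qquad W=\sigma/u=\varepsilon^{-18}.$$

An element is *large* if $p(e)>\sigma$, and *small* otherwise. Let $E_s$ be the set of small elements and $F(B)$ the set of large elements of $B$. We only use sets $F=F(B)$ with $p(B)\le4$, so $|F|\le4/\sigma$.

### 4.1. Chains

Fix $\lambda\ge0$. Sort $E_s$ by $w_\mu=\ell+\lambda q+\mu p$ while $\mu$ decreases from $\infty$ to $0$, breaking permanent ties by index. Perform simultaneous changes of order one adjacent transposition at a time. This gives orders $\prec_0,\dots,\prec_n$ and numbers $\infty=\mu_0>\mu_1\ge\dots\ge\mu_{n+1}=0$. In step $j$, at $\mu=\mu_j$, one element overtakes an adjacent element of smaller $p$.

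We say that $j$ *fits* a finite $\mu$ if $\mu_{j+1}\le\mu\le\mu_j$. In that case $\prec_j$ is sorted by $w_\mu$. Let $\Gamma_j(F)$ be the union of $F$ and the greedy base of $(M/F)|E_s$ under $\prec_j$. We call this sequence the *$\lambda$-chain* of $F$.

**Lemma 4.1.**

*(a) If $j$ fits $\mu$, then $\Gamma_j(F)$ minimizes $w_\mu$ among the bases with large part $F$.*

*(b) A step of the chain increases $p$ by some $\alpha\in[0,\sigma]$ and $q$ by some $\beta\in[0,\tau]$, with $\varepsilon\beta\le\alpha$.*

*(c) There are numbers $g_j$, independent of $F$, with $|q(\Gamma_j(F))-g_j|\le\theta$.*

*Proof.* Part (a) is the greedy property. An adjacent transposition either leaves the greedy base unchanged or replaces the overtaken element $e$ by the overtaking element $e'$. In the latter case $p(e')-p(e)\ge u=\varepsilon\tau$ and $q(e')=\tau\ge q(e)$, which gives (b).

For (c), let $G_j$ be the greedy base of $M|E_s$ under $\prec_j$, and put $g_j=q(G_j)$. The set $\Gamma_j(F)\setminus F$ is contained in $G_j$ and misses at most $|F|$ of its elements. So the difference is at most $|F|\tau\le4\varepsilon^{17}\le\theta$. □

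The next lemma places every supported base near a chain. Its proof adapts the proximity argument for M-convex functions [16] and the exchanges between single weight classes used in [6]. See [14] for a related proximity theorem with group labels.

**Lemma 4.2.** *Let $B$ be supported with multiplier $\lambda$. Then some base $\Gamma_j(F(B))$ of the $\lambda$-chain differs from $B$ by at most $\theta$ in both $p$ and $q$.*

*Proof.* Put $F=F(B)$, $N=(M/F)|E_s$, $X=B\setminus F$, and $w=\ell+\lambda q$. For $0\le i\le W$, let class $E_i$ consist of the elements with $p(e)=iu$.

For $z\in\mathbb R^{W+1}$, let $h(z)$ be the minimum of $w\cdot x-w(X)$ over the points $x$ of the base polytope of $N$ with $x(E_i)=|X\cap E_i|+z_i$ for all $i$. If there is no such point, $h(z)=+\infty$. The function $h$ is convex. By the intersection property and the optimality of $B$, we have $h(0)=0$, and $h(z)\ge0$ for every integral $z$ with $\sum_i iz_i\le0$.

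Let $h_{ij}=h(2W(\mathbf e_j-\mathbf e_i))$, where $\mathbf e_i$ is a unit vector. Suppose $j-i=a>0$ and $i'-j'=b>0$. The vector $z=b(\mathbf e_j-\mathbf e_i)+a(\mathbf e_{j'}-\mathbf e_{i'})$ satisfies $\sum_k kz_k=0$. Since $a+b\le2W$, convexity gives $bh_{ij}+ah_{i'j'}\ge0$, that is, $-h_{ij}/a\le h_{i'j'}/b$. Also $h_{i'j'}\ge0$. So there is $\mu\ge0$ with $h_{ij}+2Wu\mu(j-i)\ge0$ for all $i,j$.

From now on weights refer to $w_\mu$. We have shown:

$(*)$ No base of $N$ lighter than $X$ arises from $X$ by replacing $2W$ elements of one class with $2W$ elements of one class.

Let $Z$ be a lightest base of $N$, chosen closest to $X$. Suppose that $X_0=(X\setminus Z)\cap E_i$ has at least $2W(W+1)$ elements for some $i$. Let $Y$ be a lightest base containing $X\setminus X_0$, again chosen closest to $X$.

We claim that $Y\cap X_0=\emptyset$. If $e\in Y\cap X_0$, exchange gives $f\in Z\setminus Y$ such that $Y-e+f$ and $Z-f+e$ are bases. As $f\notin X$, the second is closer to $X$ than $Z$ is, so it is strictly heavier than $Z$. Then the first is lighter than $Y$, a contradiction.

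Hence $|Y\setminus X|=|X_0|$, and $Y\setminus X$ contains a set $Y_1$ of $2W$ elements of one class. Exchange gives $X_1\subseteq X_0$ such that $Y-Y_1+X_1$ and $X-X_1+Y_1$ are bases. The first is strictly heavier than $Y$, by the choice of $Y$. So the second is lighter than $X$, contradicting $(*)$. Therefore $|X\setminus Z|\le2W(W+1)^2$.

Let $j$ fit $\mu$. Both $Z$ and $\Gamma_j(F)\setminus F$ are lightest bases of $N$, and they differ by at most two exchanges. Otherwise, successive exchanges would give three disjoint pairs of elements of equal weight. Some nonzero rational combination of their difference vectors would be orthogonal to $p$ and $q$, and hence to $\ell$. This contradicts the independence of the lengths.

So $B$ and $\Gamma_j(F)$ differ by at most $2W(W+1)^2+2\le\varepsilon^{-55}$ exchanges of small elements. Each changes $p$ and $q$ by at most $\sigma$. □

Let $j(B)$ denote the index given by Lemma 4.2. For such a base $B$ and a number $\kappa\in[1/2,1]$, write $\Gamma_j=\Gamma_j(F(B))$ and

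$$a_j=p(\Gamma_j)-p(B),\qquad b_j=q(\Gamma_j)-q(B),\qquad x_j=\kappa a_j+b_j .$$

All three sequences are non-decreasing, and the steps of $x_j$ are at most $\sigma+\tau\le\theta$. At $j=j(B)$ we have $|a_j|,|b_j|\le\theta$. By Lemma 4.1(a),

$$\ell(\Gamma_j)\le\ell(B)-\lambda b_j-\mu a_j\qquad\text{whenever } j\text{ fits }\mu. \tag{4.1}$$

By Lemma 4.1(b), $|x_j-x_{j(B)}|\le(1+1/\varepsilon)|a_j-a_{j(B)}|$. Consequently,

$$\text{if } |x_j|\ge\varepsilon^6,\text{ then } a_j\text{ has the sign of }x_j\text{ and }|a_j|\ge\varepsilon|x_j|/2. \tag{4.2}$$

### 4.2. Mixtures

Let $\varphi(C)=C-\varepsilon C^2$. A *mixture* is a pair $(C,y)$, where $C\in[0,4]$ is a multiple of $u$ and $y$ is a convex combination of bases in $\mathcal B(C)$. Its *price* is $\varphi(C)+q(y)$.

Let $T_0=(1+\varepsilon)OPT$. For $T\in[T_0,3/2]$, a mixture is *$T$-optimal* if it has minimum length among the mixtures of price at most $T$, and minimum price subject to that. An optimal base is a mixture of price at most $T_0$. So a $T$-optimal mixture satisfies

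$$\ell(y)\le L,\qquad C+q(y)\le T/(1-4\varepsilon)\le2.$$

The point $(q(y),\ell(y))$ is Pareto optimal in the convex hull of the points $(q(B),\ell(B))$, $B\in\mathcal B(C)$. So it is either the point of a base in $H(C)$, or it lies strictly inside an edge. The ends of that edge are bases $B^+,B^-$ that minimize $\ell+\lambda q$ over $\mathcal B(C)$ for the same $\lambda>0$, with

$$q(B^+)<q(y)<q(B^-),\qquad \ell(B^+)>\ell(y)>\ell(B^-).$$

The concavity of $\varphi$ pushes $y$ towards one end of the edge.

**Lemma 4.3.** *If a $T$-optimal mixture lies inside an edge, then $q(y)-q(B^+)<\varepsilon^5$ or $q(B^-)-q(y)<\varepsilon^5$.*

*Proof.* Suppose not. Put $t=q(y)$, $\kappa=\varphi'(C)\in[1-8\varepsilon,1]$, and $\zeta=\varepsilon^{14}$. In the $\lambda$-chain, let $j^*$ fit $\kappa\lambda$. Take $B=B^+$ if $g_{j^*}\ge t$, and $B=B^-$ otherwise. Put $D=t-q(B)$, so that $|D|\ge\varepsilon^5$. Let $j$ be the first index with $x_j\ge D+\zeta$. We check that it exists and locate it.

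*Case $B=B^+$.* Here $D>0$, and $b_{j^*}\ge D-\theta$ by Lemma 4.1(c). So $j^*>j(B)$, and Lemma 4.1(b) gives $a_{j^*}\ge\varepsilon(D-2\theta)-\theta\ge\varepsilon D/2$. Thus $x_{j^*}\ge D-\theta+\varepsilon D/4\ge D+\zeta$. It follows that $j(B)<j\le j^*$, so $j$ fits some $\mu\ge\kappa\lambda$.

*Case $B=B^-$.* Here $D<0$ and $b_{j^*}\le D+\theta$. So $j^*<j(B)$ and $a_{j^*}\le\theta$. Thus $x_{j^*}\le D+2\theta<D+\zeta\le x_{j(B)}$. It follows that $j^*<j\le j(B)$, so $j$ fits some $\mu\le\kappa\lambda$.

In both cases $D+\zeta\le x_j\le D+\zeta+\theta$. By (4.2), $a_j$ has the sign of $D$ and $|a_j|\ge\varepsilon^6/4$. In particular $\mu a_j\ge\kappa\lambda a_j$, and (4.1) gives

$$\ell(\Gamma_j)\le\ell(B)-\lambda x_j<\ell(B)-\lambda D=\ell(y).$$

We have $C+a_j\ge p(\Gamma_j)$. If $a_j>0$, then $b_j\ge-\theta$, so $\kappa a_j\le t+\zeta+2\theta$ and $a_j\le2$. Hence $C+a_j\le4$, and $(C+a_j,\Gamma_j)$ is a mixture. Its price is

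$$\varphi(C)+q(B)+x_j-\varepsilon a_j^2\ \le\ \varphi(C)+t+\zeta+\theta-\varepsilon^{13}/16\ <\ \varphi(C)+t .$$

This contradicts $T$-optimality. □

It may still happen that $y$ lies next to the infeasible end of a long edge. We now show that this cannot happen at many consecutive prices.

*Proof of Lemma 3.3.* Let $T_i=T_0+i\varepsilon^2$ for $0\le i\le4/\varepsilon$, and let $(C_i,y_i)$ be $T_i$-optimal. Since $OPT>1/2$,

$$C_i+q(y_i)+\varepsilon\le\frac{T_0+4\varepsilon}{1-4\varepsilon}+\varepsilon\le(1+16\varepsilon)OPT.$$

The cost of a base is at most its value. So by Lemma 3.2 it suffices to find, for some $i$, a feasible $B\in H(C_i)$ with $q(B)\le q(y_i)+\varepsilon$. Suppose there is none.

Then each $y_i$ lies inside an edge with ends $B_i^+,B_i^-$ and multiplier $\lambda_i$. The base $B_i^+$ is infeasible, and $q(B_i^-)>q(y_i)+\varepsilon$. By Lemma 4.3, $q(y_i)-q(B_i^+)<\varepsilon^5$. Writing $s_i=L-\ell(y_i)\ge0$, we get

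$$s_i<\lambda_i\varepsilon^5,\qquad \ell(B_i^+)<L+\lambda_i\varepsilon^5. \tag{4.3}$$

Fix $i<4/\varepsilon$. We will show that $q(B_{i+1}^+)\le q(B_i^+)-\varepsilon/2$. This is impossible for all $i$, because $q(B_0^+)\le3/2$ and $q\ge0$.

*Step 1: the multiplier grows.* Moving $y_i$ along its edge so that $q$ increases by $\varepsilon^2$ shows that

$$s_{i+1}\ge\lambda_i\varepsilon^2. \tag{4.4}$$

Next consider the $\lambda_i$-chain with $B=B_i^+$ and $\kappa=1$. At the index $j(B_i^-)$, Lemmas 4.1(c) and 4.2 give $b_j\ge\varepsilon-3\theta$. So this index comes after $j(B)$, and there $x_j\ge\varepsilon-4\theta$.

Now let $j$ be the first index with $x_j\ge\varepsilon^2/4$, and let it fit $\mu$. Then $j>j(B)$. Using (4.2),

$$a_j\ge\varepsilon^3/8,\qquad -\theta\le b_j\le x_j\le\varepsilon^2/2.$$

The mixture $(C_i+a_j,\Gamma_j)$ has price at most $T_i+x_j\le T_{i+1}$. By (4.1) and (4.3), its length is at most $L+2\lambda_i\varepsilon^5-\mu\varepsilon^3/8$. So $s_{i+1}\ge\mu\varepsilon^3/8-2\lambda_i\varepsilon^5$. Adding (4.4) gives $s_{i+1}\ge\mu\varepsilon^3/16$.

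Since $s_{i+1}<\lambda_{i+1}\varepsilon^5$, we obtain $\lambda_{i+1}>\lambda_i/\varepsilon^3$ and $\lambda_{i+1}>\mu/(16\varepsilon^2)$. Hence

$$\lambda_{i+1}-\lambda_i>\frac{\mu}{32\varepsilon^2}. \tag{4.5}$$

*Step 2: the edge moves to smaller $q$.* Put $F'=F(B_{i+1}^-)$. Let $\Gamma'=\Gamma_j(F')$ be the base of the $\lambda_i$-chain with the index $j$ from Step 1. By Lemma 4.1(c),

$$q(\Gamma')\le q(B_i^+)+b_j+2\theta\le q(B_i^+)+\varepsilon^2.$$

Let $\Gamma''$ be the base of the $\lambda_{i+1}$-chain that Lemma 4.2 gives for $B_{i+1}^-$, and let its index fit $\mu''$. Then $p(\Gamma'')\le5$. If $\mu''>\mu$, move forward in that chain to an index that fits $\mu$, and reset $\Gamma''$ and $\mu''=\mu$. This does not decrease $q(\Gamma'')$. In either case,

$$q(\Gamma'')\ge q(B_{i+1}^-)-\theta,\qquad \mu''\le\mu,\qquad (\mu-\mu'')\,p(\Gamma'')\le5\mu .$$

Among the bases with large part $F'$, the base $\Gamma'$ minimizes $\ell+\lambda_iq+\mu p$, and $\Gamma''$ minimizes $\ell+\lambda_{i+1}q+\mu''p$. Adding the two resulting inequalities,

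$$(\lambda_{i+1}-\lambda_i)\big(q(\Gamma'')-q(\Gamma')\big)\le(\mu-\mu'')\big(p(\Gamma'')-p(\Gamma')\big)\le5\mu .$$

By (4.5), $q(\Gamma'')\le q(\Gamma')+160\varepsilon^2$. Therefore

$$q(B_{i+1}^-)\le q(B_i^+)+162\varepsilon^2\le q(B_i^+)+\varepsilon/2.$$

Finally $q(B_{i+1}^+)<q(B_{i+1}^-)-\varepsilon$, which gives the claimed decrease. □

## 5. Bases with a Small Integer Budget

It remains to solve SMALL. We delete the elements with label above $K$; if the rank drops, there is no solution. By adding a tiny multiple of $2^e$ to each $w(e)$, we may assume that distinct sets have distinct weights. We first shrink the ground set.

**Lemma 5.1.** *For any matroid, SMALL reduces in time polynomial in the input size and $K$ to SMALL on a minor with at most $2K^3$ elements.*

*Proof.* Let $E_j$ be the set of elements with label $j$. For $1\le j,t\le K$, let $Q_{j,t}$ be the lightest base of $M|(E_0\cup E_j)$ with exactly $t$ elements in $E_j$, if any. It is computed by matroid intersection. Put $A=\bigcup_{j,t}(Q_{j,t}\cap E_j)$, so that $|A|\le K^3$.

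Let $S$ be the optimum, if one exists. Then $|S\setminus E_0|\le K$, and $S$ is the lightest base with its numbers $|S\cap E_j|$. By the intersection property and LP duality, there are numbers $\psi_j$ such that $S$ is a minimum base for the weights $w(e)+\psi_{\pi(e)}$.

Sort by these weights, breaking ties in favor of $S$, so that $S$ is the greedy base. The greedy base $Q$ of $M|(E_0\cup E_j)$ then contains $S\cap(E_0\cup E_j)$. Moreover $t=|Q\cap E_j|\le r-|S\cap E_0|\le K$. If $t\ge1$, then $Q=Q_{j,t}$. Hence $S\setminus E_0\subseteq A$.

Let $J$ and $J'$ be the lightest bases of $M|E_0$ and $(M/A)|E_0$. The set $S\cap E_0$ is the lightest base of $(M/(S\setminus E_0))|E_0$. By the greedy property, $J'\subseteq S\cap E_0\subseteq J$ and $|J\setminus J'|\le|A|$.

So there is no solution if $A\cup J$ does not span $M$. Otherwise it suffices to solve SMALL on $(M|(A\cup J))/J'$ and add $J'$. □

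### 5.1. Algorithm

Let $M$ be represented by vectors $v_e\in\mathbb F^r$, with labels in $\{0,\dots,K\}$. A base is *extremal* if it is the lightest base with its label sum. The optimum of SMALL is extremal, so it suffices to list a family containing all extremal bases.

There are at most $n=mK+1$ label sums. Fix $d=\lfloor\log_{3/2}n\rfloor+1$ for the whole recursion. For a set $X$, let $v_X=\bigwedge_{e\in X}v_e$ be the exterior product of its vectors. A $d$-element set $X$ is *essential* if $v_X$ is not in the span of

$$\{v_Y:\ |Y|=d,\ \pi(Y)=\pi(X),\ w(Y)<w(X)\}.$$

For $r>d$ and $|X|=t\le d$, define

$$\omega(X)=\frac{\#\{\text{essential sets containing }X\}}{\binom{r-t}{d-t}}.$$

For $t<d$, define also

$$R(X)=X\cup\{e\notin X:\ \omega(X+e)>\tfrac23\,\omega(X)\}.$$

> `list`$(M,w)$
>
> **L1:** If $r>m/2$, return the complements of the sets in `list`$(M^*,-w)$, where $M^*$ is the dual matroid.
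>
> **L2:** If $r\le d$, return all bases.
>
> **L3:** Compute the essential sets. Return the union of `list`$(M|R(X),w)$ over all $X$ such that $|X|<d$, $\omega(X)>0$, and $R(X)$ spans $M$.

FIG. 2. *Algorithm* `list`. *Here $m$ and $r$ refer to the current matroid.*

### 5.2. Analysis

**Lemma 5.2.** *Algorithm* `list` *returns a family of bases containing all extremal bases, in time $2^{O(\log(mK+1)\log^2m)}$ times a polynomial in the input size.*

*Proof.* Complementation maps extremal bases to extremal bases of the dual under $-w$. An extremal base also stays extremal in any restriction that contains it. So we only need to analyze Step L3, where $d<r\le m/2$.

The essential sets with a given label sum have linearly independent vectors in a space of dimension $\binom rd$. Hence $\omega(\emptyset)\le n$.

Let $S$ be extremal, and let $X\subseteq S$ have $d$ elements. Suppose $v_X$ were a combination of vectors $v_Y$ of lighter sets with the same label sum. Since $v_X\wedge v_{S\setminus X}\ne0$, some such $Y$ would satisfy $v_Y\wedge v_{S\setminus X}\ne0$. Then $Y\cup(S\setminus X)$ would be a lighter base with the same label sum as $S$. So every $d$-subset of $S$ is essential, and $\omega(X)\ge1$ for all $X\subseteq S$ with $|X|\le d$.

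Start from $X=\emptyset$. As long as $S\not\subseteq R(X)$, add to $X$ an element of $S\setminus R(X)$. Each addition multiplies $\omega(X)$ by at most $2/3$. Since $n(2/3)^d<1$, the process stops with $|X|<d$ and $S\subseteq R(X)$. By induction, $S$ is listed.

For the running time, double counting gives $\sum_{e\notin X}\omega(X+e)=(r-t)\,\omega(X)$ when $|X|=t<d$. If $\omega(X)>0$, it follows that

$$|R(X)|\le t+\tfrac32(r-t)\le\tfrac34m.$$

So the recursion has depth $O(\log m)$. Each call has at most $m^d$ children and performs Gaussian elimination on matrices of size $m^{O(d)}$. Every matroid encountered is a minor of the input matroid or of its dual. A representation of it with entries of polynomial size can therefore be computed from the input matrix. □

*Proof of Theorems 1.1 and 1.2.* By Lemmas 2.1, 3.2–3.5, and 5.1, it suffices to solve SMALL with $K=\varepsilon^{-O(1)}$ on minors with $m'\le2K^3$ elements.

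For represented matroids, which include graphic ones, Lemma 5.2 does this in time $2^{O(\log^3(1/\varepsilon))}|I|^{O(1)}$. This proves Theorem 1.1. For general matroids, enumerating all subsets proves Theorem 1.2(i).

For Theorem 1.2(ii), let $r'$ be the rank of the minor. Use $1+\pi(e)$ as costs. Use the weights as lengths, after shifting and scaling them to positive integers. Every base has an integer cost of at most $m'(K+1)$, so the given scheme with accuracy $1/(2m'(K+1))$ is exact. Binary search finds the smallest budget for which the optimal cost is at most $r'+K$. The base returned for that budget solves SMALL. □

## 6. Several Budgets

*Proof of Theorem 1.3.* Let $\ell_0$ be the objective, and let $\ell_1,\dots,\ell_k$ be the lengths, with budgets $L_1,\dots,L_k$. Assume that $1/\varepsilon$ is an integer, and put $\nu=m/\varepsilon$. We round the budgets in the standard way [8, 17].

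* For an upper budget, put $\ell_i'(e)=\min\{\lfloor\nu\ell_i(e)/L_i\rfloor,\ \nu+1\}$ and require $\ell'_i(B)\le\nu$.
* For a lower budget, put $\ell_i'(e)=\min\{\lceil\nu\ell_i(e)/L_i\rceil,\ \nu\}$ and require $\ell'_i(B)\ge\nu$.

Call a base *admissible* if it meets all these requirements. Every feasible base is admissible. An admissible base violates budget $i$ by at most $mL_i/\nu=\varepsilon L_i$. The mechanism returns the admissible base with the best $\ell_0$, breaking ties by the smallest $\sum_{e\in B}2^e$.

When an agent improves its declaration, admissible bases containing it stay admissible and do not get worse. Bases avoiding it are unaffected. So the rule is monotone. The critical value of an agent follows from the best admissible bases with and without it.

Finally, encode $(\ell'_1(e),\dots,\ell'_k(e))$ as one label in base $m(\nu+1)+1$. The label sum of a base then determines its admissibility, and the labels are at most $(m/\varepsilon)^{O(1)}$. The chosen base is extremal for the weights $\pm\ell_0$, perturbed as in Section 5. Lemma 5.2, applied to $M$ and to its single-element deletions, gives the claimed running time. □
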